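# Privatizing One Supergradient at a Time: A Square-Root Accuracy Limit for Distributed Optimal Power Flow under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Kim solve the Lagrangian dual of distributed optimal power flow with supergradients perturbed by Laplace noise. We determine how accurate this approach can be when the whole run must satisfy pure $\bar\epsilon$-differential privacy with $\bar\epsilon\le1$. Consider two zones joined by $d$ tie lines of capacity $g$. Let $\eta$ be the Laplace scale that protects one message, and suppose that $M=\min\{d,g/\eta\}$ is large. A trusted operator attains a normalized dual gap of $O(\eta)$. We construct a linear (DC) instance, with vertex solutions and only the loads unknown, on which every Laplace schedule within the budget leaves a gap of $\Omega(\eta\sqrt M)$. This holds for every update rule and every number of iterations. The bound weakens by only a factor $\ln M$ for arbitrary adaptive mechanisms that randomize one supergradient at a time and are calibrated to its sensitivity. When $g/\eta\le d$, the Laplace bound is of order $\sqrt{g\eta}$ and the projected subgradient method attains it. Otherwise, a cutting-plane method attains it up to logarithmic factors in $g/\eta$. For messages about a single subgradient, the proof also removes the cap of about $d$ queries from the Menart–Nikolov lower bound for information-limited optimization.

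## I. Introduction

In distributed optimal power flow (OPF), a coordinator announces prices and each zone replies with the tie-line flows that it prefers. The replies can reveal loads. This has motivated versions of distributed optimization that satisfy differential privacy (DP) [1]–[5].

Ryu and Kim [1] propose a DP projected subgradient method (DP-PS), which adds Laplace noise to each reply. Their convergence theorems fix the noise level per iteration, so the total privacy loss grows with the number $K$ of iterations. To protect the whole run, they multiply the noise scale by $K$. They do not determine what accuracy is then possible.

When the budget is split equally among the iterations, balancing optimization error against noise gives a familiar square-root loss relative to a trusted operator [6], [7]. It is less clear whether the loss is necessary. A coordinator could search with exponentially many very noisy replies, which cost almost no privacy, and then request a few precise ones. It could also replace Laplace noise by questions tailored to what it has learned.

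The lower bounds that we know of do not exclude these strategies. Acharya et al. [8] allow adaptive private channels, but their hardness comes from randomness in the gradient oracle, whereas a zone computes exact supergradients. The closest work is that of Menart and Nikolov [9]. For exact subgradients sent through channels of capacity $\kappa$, they show that accuracy $\alpha$ in dimension $d\gtrsim\alpha^{-2}$ requires

$$\Omega\big(\min\{d/(\alpha^2\kappa),\ d/\ln(1/\alpha)\}\big)$$

queries. This places no restriction on runs much longer than $d$. Kerger [10] and Zhang et al. [11] prove bounds near $d^2$ for exact function values, but not for messages about subgradients.

We address three questions.

- *Can another noise schedule or update rule improve on a tuned DP-PS?* For Laplace noise and sufficiently many tie lines, it can gain at most a constant factor in the worst case (Theorems 1 and 2).
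- *Can another mechanism help?* In the same regime it gains at most a logarithmic factor, provided that it randomizes each supergradient separately and is calibrated to the sensitivity (Theorem 1).
- *Can another kind of reply help?* Yes. Averaged replies, and proximal replies under Euclidean sensitivity, can be polynomially more accurate (Proposition 1).

Like [10], [11], we use a dual function with many independent linear pieces and keep the pieces independent given what has been revealed. The posterior-mean argument follows [11], and a logarithmic charge for the identity of the active piece appears in [9]. The new step is to maintain independence at an information cost proportional to the privacy spent, however many messages are sent.

Section II gives the model, and Section III defines the protocols. Section IV contains the results, and Section V discusses their scope. Throughout, $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ is the Euclidean norm. Entropy $\mathrm{Ent}$ and mutual information $I$ are measured in nats.

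## II. Distributed Optimal Power Flow

We use the two-zone case of the decomposed problem in [1]:

$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad (x_z,y_z)\in\mathcal F_z(D_z),\quad y_1=y_2\in\mathbb R^d .$$

Here $D_z$ is the load vector of zone $z$, the set $\mathcal F_z(D_z)$ is compact and convex, and $f_z$ is continuous and convex. Define

$$h_z(\lambda)=\min_{(x_z,y_z)\in\mathcal F_z(D_z)} f_z(x_z)+\langle\lambda,y_z\rangle,\qquad H(\lambda)=h_1(\lambda)+h_2(-\lambda). \tag{1}$$

Let $y_z(\lambda;D_z)$ be the flow vector of a minimizer, chosen by a fixed rule. Then $y_1(\lambda)-y_2(-\lambda)$ is a supergradient of $H$. Two load vectors are *adjacent* if they differ at one bus by at most a prescribed amount. We use an absolute amount, whereas [1] uses a percentage.

**Assumption 1.** Fix $p\in\{1,2\}$. For all admissible loads:

1. $\|y_z\|_\infty\le g$ on $\mathcal F_z(D_z)$.
2. $\Lambda=[-\rho,\rho]^d$ contains a maximizer of $H$.
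3. $\|y_z(\lambda;D_z)-y_z(\lambda;D_z')\|_p\le\Delta$ for every $\lambda\in\mathbb R^d$ and all adjacent $D_z,D_z'$.

The bound $\Delta$ is public. We avoid the data-dependent scale of [1] because such a scale can itself disclose data [12].

Set

$$\eta=d^{1-1/p}\Delta/\bar\epsilon,\qquad N=g/\eta,\qquad M=\min\{d,N\}.$$

Laplace noise of scale $\eta$ makes one reply $\bar\epsilon$-DP. With $H^\star=\max H$, we measure an output $\hat\lambda\in\Lambda$ by

$$\mathrm{Gap}=\mathbb E\,[H^\star-H(\hat\lambda)]/(\rho d),$$

which has the units of flow per tie line. A trusted operator attains $\mathrm{Gap}=O(\eta)$ with the exponential mechanism, by sampling from the density on $\Lambda$ proportional to $\exp(H/(2\rho\eta))$ [6].

## III. Differentially Private Control

### 1) Motivating Example (Equal Budgets)

Run DP-PS for $K$ iterations from $\lambda^1=0$ with noise scale $b=K\eta$. The noisy supergradient is unbiased, and its second moment is at most $4d(g^2+b^2)$. Use the constant step $\rho/(2\sqrt{K(g^2+b^2)})$ and output the average iterate. The standard telescoping bound gives

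$$\mathrm{Gap}\le2\sqrt{g^2/K+K\eta^2}. \tag{2}$$

The best choice is $K\approx N$, which gives order $\eta\sqrt N=\sqrt{g\eta}$. This exceeds the trusted operator's gap by a factor $\sqrt N$.

### 2) A General Class of Protocols

**Definition 1 (Single-solution protocol).** The protocol has a public random seed and any finite number $K$ of rounds. In round $k$, the coordinator uses the seed and the earlier messages to choose $\lambda^k\in\mathbb R^d$ and, for each zone, a family of probability densities $q_z^k(\cdot\mid y)$ on a message space. The zone solves its subproblem once. Using fresh randomness, it sends $u_z^k\sim q_z^k(\cdot\mid y_z^k)$. The output is a function of the *transcript*, which consists of the seed and all messages.

**Definition 2 (Calibration).** A protocol is *calibrated* if, for each zone, seed and message sequence,

$$\prod_k q_z^k(u_z^k\mid y^k)\le e^{\bar\epsilon}\prod_k q_z^k(u_z^k\mid \hat y^k) \tag{3}$$

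whenever $y^k,\hat y^k\in[-g,g]^d$ and $\|y^k-\hat y^k\|_p\le\Delta$ for all $k$.

Under Assumption 1, calibration makes the transcript $\bar\epsilon$-DP. It prescribes no composition theorem. Budgets may be chosen adaptively, and the charge for a message may depend on its realized value.

**Definition 3 (Laplace protocol).** In round $k$, each coordinate receives independent Laplace noise of a common scale $b_k$. The scales may be chosen adaptively, subject to $\sum_k1/b_k\le1/\eta$ for every message sequence.

Every Laplace protocol is calibrated.

## IV. Limits on Convergence

Table I summarizes the bounds.

**Table I.** Worst-case gap under Assumption 1, for $\bar\epsilon\le1$ and large $M$.

| Protocol | Lower bound | Upper bound |
|---|---|---|
| Laplace, $N\le d$ | $\Omega(\eta\sqrt N)$ | $O(\eta\sqrt N)$ |
| Laplace, $N\ge d$ | $\Omega(\eta\sqrt d)$ | $O(\eta\sqrt d\,\ln^4N)$ |
| Calibrated single-solution | $\Omega(\eta\sqrt M/\ln M)$ | as above |
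| Averaged replies | not studied | $O(\eta N^{1/3}d^{1/12})$ |
| Proximal replies, $p=2$ | not studied | $O(\eta N^{1/3})$ |

### 1) The Instance

Fix an integer $m\ge3$ and a number $0<s\le g/2$, and let $P=6sd$. Zone 1 has private loads $D_{il}\in[0,P]$ and $D_l\in[0,2s]$, for $i\in[m]$ and $l\in[d]$. Adjacent load vectors differ in one entry by at most $\Delta$. The zone has zero cost and the constraints

$$
\begin{aligned}
&t\ge0,\qquad \textstyle\sum_i t_i=1,\qquad 0\le w_{il}\le t_i,\qquad 0\le v_{il}\le1-t_i,\\
&P(w_{il}+v_{il})=D_{il},\qquad 2s\textstyle\sum_i w_{il}=D_l+y_l .
\end{aligned}\tag{4}
$$

Among optimal solutions, it takes the lexicographically largest $t$ and then the smallest $w$. This solution is a vertex. Zone 2 has no private data and accepts any $y\in[-g,g]^d$ at cost $\rho\|y\|_1$.

**Remark 1.** System (4) is a DC network with controllable tie lines. Introduce $\bar t_i$ with $t_i+\bar t_i=1$, write the upper bounds as $w_{il}+\bar t_i\le1$ and $v_{il}+t_i\le1$, and add slack variables. Every equation then has nonnegative coefficients on nonnegative variables. Represent each variable by the angle of a generator bus, each equation by the balance at a load bus, and each coefficient by a line susceptance. Zero angle-difference bounds hold the load buses at the reference angle.

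**Lemma 1.** *The instance satisfies Assumption 1 for both values of $p$.*

*Proof.* See Appendix A. ∎

For $A\in\{\pm1\}^{m\times d}$ with rows $a_i$, take the loads

$$D_l=s,\qquad D_{il}=P(1+a_{il})/2. \tag{5}$$

Then (4) forces $w_{il}=t_i(1+a_{il})/2$, so $y=s\sum_it_ia_i$. Let $i(\lambda)$ be the least index that minimizes $\langle a_i,\lambda\rangle$. We obtain

$$y_1(\lambda)=s\,a_{i(\lambda)},\qquad H(\lambda)=H_A(\lambda):=s\min_i\langle a_i,\lambda\rangle\quad\text{for }\lambda\in\Lambda .$$

We draw $A$ uniformly. The coordinator can simulate zone 2, so we include that zone's randomness in the seed and drop the zone index.

### 2) The Lower Bound

A message about the active row generally makes the rows dependent. Revealing the index $i(\lambda)$ does not restore independence. Revealing the exact value as well would restore it, but could disclose a whole row. The next lemma gives a cheaper certificate. It uses threshold questions in the spirit of [13].

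**Lemma 2.** *Let the rows of $A$ be independent with arbitrary laws, and fix $\lambda$. There is a discrete random variable $C$, generated from $A$ and fresh randomness, such that:*

1. *$C$ determines $i(\lambda)$;*
2. *for every $\gamma$, $\mathbb P(C=\gamma\mid A)$ is a product of functions of the individual rows;*
3. *$\mathrm{Ent}(C)\le10\ln m$.*

*Proof.* Sort all pairs $(a,j)\in\{\pm1\}^d\times[m]$ by $\langle a,\lambda\rangle$, then by $j$, and then in a fixed order. Let $V_j$ be the position of $(a_j,j)$ plus an independent uniform variable on $(0,1)$. The $V_j$ are independent and atomless, and the smallest has index $i(\lambda)$.

At depth $n\ge0$, cut the line at the dyadic quantiles of $\min_jV_j$. This gives $2^n$ intervals, each containing the minimum with probability $2^{-n}$, and the partitions are nested. Let $\nu\ge1$ be the first depth at which the interval $J$ containing the minimum contains no other $V_j$. Let $J^+$ be the parent of $J$, let $i=i(\lambda)$, and let $j\ne i$ be the least index with $V_j\in J^+$. Put $C=(\nu,J,i,j)$.

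Up to a null set, this value of $C$ occurs exactly when

- $V_i\in J$ and $V_j\in J^+$;
- $V_r>\sup J$ for all $r\ne i$;
- $V_r>\sup J^+$ for all $r<j$ with $r\ne i$.

Each condition concerns one row. This proves the first two claims.

For independent events, the probability that at least two occur is at most the square of the probability that at least one occurs. To see this, condition on the first event that occurs. Now number the depth-$n$ intervals $r=0,\dots,2^n-1$. With probability $1-r2^{-n}$, all $V_j$ exceed the left end of interval $r$. Given this event, they remain independent, and at least one lies in the interval with probability $1/(2^n-r)$. Hence

$$\mathbb P(\nu>n)\le\sum_{r=0}^{2^n-1}\frac{2^{-n}}{2^n-r}\le(n+1)2^{-n},$$

so $\mathbb E\nu\le4$. Give each certificate of depth $n$ the weight $4^{-n}m^{-2}$. These weights sum to at most one. Gibbs' inequality therefore gives $\mathrm{Ent}(C)\le4\ln4+2\ln m\le10\ln m$. ∎

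A certificate in every round would cost order $K\ln m$, and $K$ is unrestricted. To avoid this cost, we split off the part of each channel that ignores its input, a device also used in local privacy [14].

Let $q_k^+(u)$ and $q_k^-(u)$ be the maximum and minimum of $q^k(u\mid y)$ over $y\in\{\pm s\}^d$. Define the realized loss

$$\omega_k=\ln\big(q_k^+(u^k)/q_k^-(u^k)\big).$$

**Lemma 3.** *Suppose that every $\omega_k$ is almost surely finite. There is a random variable $T$ containing the transcript such that the rows of $A$ are independent given $T$, and*

$$I(A;T)\le\mathbb E\sum_k\big(\omega_k+22\ln m\cdot\min\{\omega_k,1\}\big). \tag{6}$$

*Proof.* Let $T_0$ be the seed. Condition on $T_{k-1}$, and assume inductively that the rows are independent. The price and channel of round $k$ are now fixed, so we drop the index $k$ from them.

Put $r=(q^-)^2/q^+$, with $r=0$ where $q^+=0$. After the message $u$ is drawn, set a flag $\phi=0$ with probability $r(u)/q(u\mid y)$, and set $\phi=1$ otherwise. If $\phi=1$, also draw the certificate $C$ of Lemma 2 for the current conditional law of $A$. Append $u$, $\phi$ and any certificate to form $T_k$.

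The likelihood of $(u,\phi=0)$ is $r(u)$, which does not depend on $A$. If $\gamma$ names the index $i$, the likelihood of $(u,\phi=1,C=\gamma)$ is

$$\big(q(u\mid sa_i)-r(u)\big)\,\mathbb P(C=\gamma\mid A).$$

Both likelihoods factor over the rows, so independence is preserved.

The flag is independent of $A$, because $\mathbb P(\phi=0\mid A)=\int r$. Thus the information gained in the round is at most

$$\mathbb P(\phi=1)\big(I(A;u\mid\phi=1)+10\ln m\big).$$

On $\{\phi=1\}$ we have $\omega>0$. The conditional likelihoods of $u$ under any two inputs then have ratio at most

$$\frac{q^+-r}{q^--r}=\frac{e^\omega-e^{-\omega}}{1-e^{-\omega}}=1+e^\omega .$$

Consequently $I(A;u\mid\phi=1)\le\mathbb E[\omega+\ln2\mid\phi=1]$. Moreover,

$$\mathbb P(\phi=1\mid u,A)\le1-e^{-2\omega}\le2\min\{\omega,1\}.$$

The round therefore contributes at most $\mathbb E[\omega+22\ln m\cdot\min\{\omega,1\}]$. The chain rule gives (6) for $T=T_K$. ∎

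**Lemma 4.** *There is a universal $c_0>0$ with the following property. Suppose that $m\le d/100$, the rows of $A$ are independent given $T$, and $I(A;T)\le md/128$. If $\lambda_1,\dots,\lambda_L$ are functions of $T$ with $\|\lambda_j\|\le\rho\sqrt d$ and $L\le e^{c_0m}$, then*

$$\mathbb E\Big[\max_\Lambda H_A-\max_jH_A(\lambda_j)\Big]\ge\frac{\rho sd}{4\sqrt m}.$$

*Proof.* We first bound the optimum from below. By the minimax theorem, $\max_\Lambda H_A=\rho s\min_t\|A^\top t\|_1$, where $t$ ranges over the simplex. Every such $t$ has $\|t\|\ge m^{-1/2}$.

Let $A_l$ be the columns of $A$, and let $\sigma_l$ be independent random signs. For a unit vector $t$, Khintchine's inequality [15] gives $\mathbb E|\langle A_l,t\rangle|\ge1/\sqrt2$. Symmetrization and contraction [16] give

$$\mathbb E\min_{\|t\|=1}\|A^\top t\|_1\ge\frac d{\sqrt2}-2\,\mathbb E\Big\|\sum_l\sigma_lA_l\Big\|\ge\frac d{\sqrt2}-2\sqrt{md}\ge\frac d2 .$$

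Hence $\mathbb E\max_\Lambda H_A\ge\rho sd/(2\sqrt m)$.

Next let $\mu_i=\mathbb E[a_i\mid T]$. Conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$ for $i\ne j$. By Pinsker's inequality and the prior independence of the entries,

$$\mathbb E\Big\|\sum_i\mu_i\Big\|^2=\sum_{i,l}\mathbb E\mu_{il}^2\le2\sum_{i,l}I(a_{il};T)\le2I(A;T)\le\frac{md}{64}. \tag{7}$$

A minimum is at most an average, so

$$\max_jH_A(\lambda_j)\le\frac sm\Big(\rho\sqrt d\,\Big\|\sum_i\mu_i\Big\|+\max_j\sum_i\langle a_i-\mu_i,\lambda_j\rangle\Big).$$

By (7), the first term in parentheses has expectation at most $\rho d\sqrt m/8$.

For the second term, symmetrize conditionally on $T$ and apply the maximal inequality for Rademacher sums. Its expectation is at most

$$2\sqrt{2\ln L}\;\rho\sqrt d\;\mathbb E\|A\|_{\rm op}.$$

Since $\mathbb E\|A\|_{\rm op}=O(\sqrt d)$ [16], this is at most $\rho d\sqrt m/8$ for small enough $c_0$. Thus $\mathbb E\max_jH_A(\lambda_j)\le\rho sd/(4\sqrt m)$, and the claim follows. ∎

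**Theorem 1.** *There are universal constants $c,M_0>0$ with the following property. Let $\bar\epsilon\le1$ and $M\ge M_0$. For each class below, one can choose $m$ and $s$ in (4) so that every single-solution protocol in the class has the stated gap for some loads. The protocol may use any number of rounds and may know everything about the instance except the loads.*

*(a) Calibrated protocols have $\mathrm{Gap}\ge c\,\eta\sqrt M/\ln M$.*

*(b) Laplace protocols have $\mathrm{Gap}\ge c\,\eta\sqrt M$.*

*(c) Let $p=1$. Suppose that the protocol adds noise that is independent across rounds and coordinates, with arbitrary Lebesgue densities fixed in advance. If its transcript is $\bar\epsilon$-DP on this instance, then $\mathrm{Gap}\ge c\,\eta\sqrt M/\ln M$.*

*The bounds also hold if the protocol outputs up to $e^{cM}$ points of $\Lambda$ and is credited with the best one.*

*Proof.* See Appendix B. ∎

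Part (c) does not assume calibration. For such noise, even a privacy analysis tailored to the network cannot remove the loss.

**Remark 2 (DP-PS).** At the loads (5), every coordinate of $y_1$ has local sensitivity exactly $\Delta$. With Rule 1 of [1] and whole-run noise, zone 1 therefore follows a Laplace protocol with $p=1$ and $b_k=K\eta$. Part (b) applies to any output computed from the messages. For $K\le e^{cM}$, it also applies to the best-iterate value $H_{\rm best}$ studied in [1]. Rules 2 and 3 use unperturbed values of $H$, which the noise does not protect, and lie outside our model.

Lemmas 2 and 4 also give a query bound that does not involve privacy.

**Corollary 1.** *Let $M'=\min\{d,\alpha^{-2}\}$ be sufficiently large. Suppose that a randomized algorithm minimizes every convex 1-Lipschitz function on the unit ball of $\mathbb R^d$ to expected error $\alpha$, for every choice of subgradients. Suppose also that it sees each of its $K$ value–subgradient pairs only through a separate, adaptively chosen channel of capacity at most $\kappa$. Then*

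$$K=\Omega\big(dM'/(\kappa+\ln M')\big).$$

*Proof.* Take $s=\rho=d^{-1/2}$, $m=\lfloor M'/100\rfloor$ and the objective $-H_A$. Its value is determined by the query and the subgradient. Append the certificate of Lemma 2 in every round. As in Lemma 3, the rows remain independent, and now $I(A;T)\le K(\kappa+10\ln m)$. The unit ball contains $\Lambda$, and $1/(4\sqrt m)>\alpha$. Lemma 4 therefore forces $I(A;T)>md/128$. ∎

For one-bit messages and $\alpha=d^{-1/2}$, this gives $\Omega(d^2/\ln d)$, whereas the bound of [9] is capped at order $d/\ln d$. That bound also covers messages about batches of subgradients, which ours does not. Binary first-order queries were studied in [17]. Basu, Kerger and Molinaro obtained near-quadratic bounds for bit and inner-product queries (see [10]). Corollary 1 allows arbitrary binary queries.

### 3) Matching Upper Bounds

**Theorem 2.** *Under Assumption 1:*

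*(a) If $N\ge1$, DP-PS with $K=\lceil N\rceil$, noise scale $K\eta$, a constant step and averaging has $\mathrm{Gap}\le4\eta\sqrt N$.*

*(b) If $N\ge d\ge2$, some Laplace protocol has $\mathrm{Gap}=O(\eta\sqrt d\,\ln^4N)$.*

*Proof.* Part (a) follows from (2), since $N\le K\le2N$. Part (b) adapts the noisy cutting-plane method of [18], [19]; see Appendix C. ∎

### 4) Comparison with Other Replies

The restriction to one solution of (1) per message cannot be dropped. We show this with standard smoothing and acceleration [20], [21].

An *averaged reply* is the mean of $y_z$ over a Gaussian perturbation of the price. A *proximal reply* solves (1) with an added term $\frac\gamma2\|y_z\|^2$, as in an ADMM subproblem.

**Proposition 1.** *Under Assumption 1 with $N\ge1$, adding Laplace noise to these replies gives protocols with $\bar\epsilon$-DP transcripts and the following gaps:*

*(a) $O(\eta N^{1/3}d^{1/12})$ for averaged replies;*

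*(b) $O(\eta N^{1/3})$ for proximal replies, if $p=2$.*

*Proof.* See Appendix D. ∎

At $N=d$, the gaps are $O(\eta d^{5/12})$ and $O(\eta d^{1/3})$. Both are polynomially below the bound of Theorem 1(a), although we do not claim that they are optimal. The experiments in [1] favor DP-PS over DP-ADMM at a fixed privacy level per iteration. With a budget for the whole run and $p=2$, the worst-case comparison at $N=d$ favors ADMM-type replies.

## V. Conclusion

Under pure DP for the whole run, privatizing supergradients one at a time with calibrated mechanisms has worst-case gap $\eta\sqrt{\min\{d,g/\eta\}}$, up to logarithmic factors. When $g/\eta$ is large and at most $d$, a tuned DP-PS is optimal among Laplace protocols up to a constant.

The lower bound is asymptotic, and we have not optimized its constants. It uses a constructed DC network with vertex solutions. We make no claim for smooth dual functions, for the particular second-order cone model of [1], or for approximate DP. It remains open whether the logarithmic factors in Theorems 1(a), 1(c) and 2(b) are necessary.

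## Appendix A: Proof of Lemma 1

Put $x_{il}=D_{il}/P$. Given $t$, the variable $w_{il}$ ranges over the nonempty interval

$$\big[(t_i+x_{il}-1)^+,\ \min\{t_i,x_{il}\}\big].$$

Since $0\le\sum_iw_{il}\le1$, we have $|y_l|\le2s\le g$. In particular, $h_1$ is $g$-Lipschitz in $\ell_1$. Also $h_2(-\lambda)=-g\sum_l(|\lambda_l|-\rho)^+$. Clipping $\lambda$ to $\Lambda$ therefore does not decrease $H$. This proves the first two conditions.

Changing $D_l$ leaves $t$ and $w$ fixed and moves only $y_l$, by the same magnitude. It remains to treat a change in $D_{il}$.

The selected $w_{il}$ is the lower endpoint of its interval if $\lambda_l\ge0$, and the upper endpoint otherwise. Up to a constant, the objective becomes $\sum_i\psi_i(t_i)$, where $\psi_i$ has the nondecreasing right derivative

$$\psi_i'(\tau)=2s\sum_{l:\lambda_l\ge0}\lambda_l\mathbf 1\{\tau\ge1-x_{il}\}+2s\sum_{l:\lambda_l<0}\lambda_l\mathbf 1\{\tau<x_{il}\}.$$

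The selected $t$ fills the smallest slopes first and breaks ties by index. Thus, in lexicographic order,

$$(\psi_i'(\tau),i)<(\psi_j'(\tau'),j)\quad\text{if } i\ne j,\ \ 0\le\tau<t_i,\ \ t_j<\tau'<1. \tag{8}$$

Change $x_{il}$ by an amount of magnitude $\delta\le\Delta/P$, and mark the new quantities with tildes. One jump of $\psi_i'$ moves by $\delta$, so $\tilde\psi_i'(\tau)\ge\psi_i'(\tau-\delta)$.

Suppose that $\tilde t_i>t_i+\delta$. Then $\tilde t_j<t_j$ for some $j\ne i$. Choose $\tau\in(t_i+\delta,\tilde t_i)$ and $\tau'\in(\tilde t_j,t_j)$. Applying (8) to both problems gives

$$(\tilde\psi_i'(\tau),i)<(\psi_j'(\tau'),j)<(\psi_i'(\tau-\delta),i),$$

which is a contradiction. By symmetry, $|\tilde t_i-t_i|\le\delta$.

The same argument with zero shift shows that two indices other than $i$ cannot move in opposite directions. Hence $\|\tilde t-t\|_1\le2\delta$. Each endpoint of the interval for $w$ is 1-Lipschitz in $t_i$ and in $x_{il}$, so

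$$\|\tilde y-y\|_2\le\|\tilde y-y\|_1\le2s(2d\delta+\delta)\le P\delta\le\Delta .\qquad∎$$

## Appendix B: Proof of Theorem 1

Let $m=\lfloor M/100\rfloor$ and $c_1=1/20000$. Take $s=c_1\eta m/\ln m$ in parts (a) and (c), and $s=c_1\eta m$ in part (b). For large $M_0$, we have $\eta\le s\le g/2$. It suffices to bound the gap averaged over $A$. We choose $c$ small enough that $cM\le c_0m$.

*Part (a).* Fix a realized transcript. In each round, take inputs in $\{\pm s\}^d$ that attain $q_k^+(u^k)$ and $q_k^-(u^k)$. Interpolate between these two input sequences in $\lceil2sd^{1/p}/\Delta\rceil$ equal steps, and apply (3) at each step. This gives $\sum_k\omega_k\le2sd/\eta+\bar\epsilon$. In particular,

$$\sum_k\omega_k\le6sd/\eta\quad\text{almost surely}. \tag{9}$$

By Lemma 3,

$$I(A;T)\le138\,(sd/\eta)\ln m\le md/128 .$$

Lemma 4 now gives $\mathrm{Gap}\ge s/(4\sqrt m)$, as required.

*Part (c).* We verify (9), after which the proof of (a) applies. Let $p_{kl}$ be the density of the noise $\xi_l^k$. Put $n=\lceil2s/\Delta\rceil$ and $\delta=2s/n$, so that $\delta\le\Delta\le s$.

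Fix loads $D$ of the form (5), and let $D'$ change $D_l$ by $\pm\delta$. From the transcript, compute $(u_l^k-y_l(\lambda^k;D))_k$. This equals $(\xi_l^k)_k$ under $D$ and $(\xi_l^k\mp\delta)_k$ under $D'$. By DP, the product density $\prod_kp_{kl}$ and each of these shifts are within a factor $e^{\bar\epsilon}$ almost everywhere.

Let $e_{kl}^\pm\ge0$ be the essential supremum of $\ln(p_{kl}(\cdot\pm\delta)/p_{kl})$ on $\{p_{kl}>0\}$. The product structure gives $\sum_ke_{kl}^\pm\le\bar\epsilon$. Two inputs in $\{\pm s\}^d$ differ in each coordinate by $0$ or $\pm n\delta$. Thus, almost surely,

$$\sum_k\omega_k\le n\sum_{k,l}(e_{kl}^++e_{kl}^-)\le2nd\bar\epsilon\le6sd/\eta .$$

*Part (b).* Put $v_k=sd/b_k$, so that $\sum_kv_k\le sd/\eta$ and $\omega_k\le2v_k$. A round with $v_k>\ln m$ contributes at most $24v_k$ to (6). We modify the other rounds slightly.

In a round with $v=v_k\le\ln m$, let $q_0$ be the noise density, and for $y\in\{\pm s\}^d$ let $R=q(\cdot\mid y)/q_0$. Put $\tau=v/\ln m$, and obtain $\tilde R$ by clipping $\ln R$ to $[-\tau,\tau]$. Replace the channel by

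$$\tilde q=q_0\tilde R\Big/\!\int q_0\tilde R .$$

Its realized loss is at most $4\tau$, so it contributes at most $92v$ to (6). The modified protocol therefore has $I(A;T)\le92sd/\eta\le md/128$. By Lemma 4, its gap is at least $s/(4\sqrt m)$.

We now bound the effect of the modification. Under $q_0$,

$$\ln R=\sum_l(|u_l|-|u_l-y_l|)/b_k$$

is a sum of independent terms in $[-\theta,\theta]$, where $\theta=v/d$. Each term has mean $1-\theta-e^{-\theta}\in[-\theta^2/2,0]$. Since $\ln^2m\le d$, we have $|\mathbb E\ln R|\le v^2/(2d)\le\tau/2$. Hoeffding's inequality gives

$$\mathbb P_{q_0}(|\ln R|>\tau)\le2e^{-d/(8\ln^2m)}.$$

On this event, $|R-\tilde R|\le ve^v\le vm$, and elsewhere $R=\tilde R$. Hence

$$\mathrm{TV}(q,\tilde q)\le\int q_0|R-\tilde R|\le2vm\,e^{-d/(8\ln^2m)}.$$

Couple the two protocols round by round. Because $\sum_kv_k\le md$ on every run, they differ with probability at most $\zeta=2d^3e^{-d/(8\ln^2d)}$. The normalized gap lies in $[0,2s]$. For large $M_0$, the original protocol therefore has

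$$\mathrm{Gap}\ge\frac s{4\sqrt m}-2s\zeta\ge\frac s{8\sqrt m}=\frac{c_1\eta\sqrt m}8 .\qquad∎$$

## Appendix C: Proof of Theorem 2(b)

Let $K_0=\lceil3(d+1)\ln N\rceil$ and $K=K_0(1+\lceil\log_2N\rceil)$, so that $K=O(d\ln^2N)$. Use the scale $b=K\eta$ throughout. Write $\tilde G^k=G^k+\xi^k$ for the noisy supergradient of $H$.

The protocol has two stages.

1. Start from $\Lambda$. In each of $K_0$ rounds, query the centroid $\lambda^k$ of the current set, and retain the part where $\langle\tilde G^k,\lambda-\lambda^k\rangle\ge0$.
2. Merge the $K_0$ centroids along a balanced binary tree. To merge $\lambda$ and $\lambda'$, bisect their segment $\lceil\log_2N\rceil$ times. Each time, query the midpoint and retain the half indicated by the sign of $\langle\tilde G^k,\lambda'-\lambda\rangle$. Return any point of the last interval.

For the analysis, let $\lambda^\star\in\Lambda$ be a maximizer. Draw $\mu$ uniformly from $\lambda^\star+(\Lambda-\lambda^\star)/N$, independently of the run. Set $e^k=\mu-\lambda^k$ in the first stage and $e^k=\lambda'-\lambda$ in the second. Let $X=\max_k|\langle\xi^k,e^k\rangle|$.

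The vector $e^k$ is independent of $\xi^k$, and $\|e^k\|_\infty\le2\rho$. A Laplace variable of scale $b$ has moment generating function at most $e^{2b^2t^2}$ for $|bt|\le1/2$. Thus $\mathbb E\exp(\pm\langle\xi^k,e^k\rangle/(4b\rho\sqrt d))\le e$, which gives

$$\mathbb EX\le4b\rho\sqrt d\,(1+\ln2K).$$

Put $W=4\eta\rho d$. The function $H$ varies by at most $NW$ on $\Lambda$, so concavity gives $H^\star-H(\mu)\le W$.

By Grünbaum's theorem [22], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. The final set therefore has relative volume at most $N^{-d-1}$, and it contains $\mu$ with probability at most $1/N$. If $\mu$ is removed in round $k$, then

$$H(\mu)-H(\lambda^k)\le\langle G^k,\mu-\lambda^k\rangle\le X .$$

Hence the best centroid has expected error at most $2W+\mathbb EX$.

Bisecting an interval of relative length $\ell$ lowers the maximum of $H$ on the retained interval by at most $X\ell/2$. On the last interval, $H$ varies by at most $W$. Each merge therefore loses at most $X+W$ relative to the better endpoint.

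The tree has depth $O(\ln N)$, and $\ln K=O(\ln N)$. The total expected error is $O(\rho\,\eta\,d^{3/2}\ln^4N)$. Dividing by $\rho d$ proves the claim. ∎

## Appendix D: Proof of Proposition 1

We use the following result of Lan [21]. Suppose that a concave function has an $L_1$-Lipschitz gradient on a compact convex set of diameter $R$. Then $K$ unbiased gradient estimates of variance at most $\sigma^2$ suffice for expected error $O(L_1R^2/K^2+\sigma R/\sqrt K)$.

We apply this result to a smooth approximation of $H$ with uniform error at most $\beta$, using Laplace scale $K\eta$. Here $R=2\rho\sqrt d$ and $\sigma=2K\eta\sqrt d$, so

$$\mathrm{Gap}=O\big(\beta/(\rho d)+L_1\rho/K^2+\eta\sqrt K\big). \tag{10}$$

If each reply has $\ell_p$-sensitivity at most $\Delta$, basic composition makes the transcript $\bar\epsilon$-DP.

*Part (a).* Averaged replies give the gradient of $\mathbb EH(\lambda+\tau Z)$, where $Z$ is standard Gaussian. Averaging preserves the sensitivity bound, and $\beta\le2g\tau d$. The Hessian is $\mathbb E[\nabla H(\lambda+\tau Z)Z^\top]/\tau$, so $L_1\le2g\sqrt d/\tau$.

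With $\tau=\rho d^{1/4}/K$, bound (10) becomes $O(gd^{1/4}/K+\eta\sqrt K)$. Take $K=\lceil(Nd^{1/4})^{2/3}\rceil$.

*Part (b).* Proximal replies give the gradient of a concave approximation with $\beta\le\gamma g^2d$ and $L_1\le2/\gamma$. With $\gamma=\rho/(gK)$, bound (10) becomes $O(g/K+\eta\sqrt K)$. Take $K=\lceil N^{2/3}\rceil$.

It remains to check the sensitivity. Let $h$ and $h'$ be a zone's dual functions for adjacent loads, and let $y$ and $y'$ be the proximal replies at $\lambda$. By Assumption 1 with $p=2$, the function $h-h'$ is $\Delta$-Lipschitz.

First-order optimality shows that $y$ is a supergradient of $h$ at $u=\lambda+\gamma y$. Hence $u$ maximizes $h(\cdot)-\|\cdot-\lambda\|^2/(2\gamma)$. The same holds for $u'=\lambda+\gamma y'$ and $h'$. Adding the two strong-concavity inequalities gives

$$\|u-u'\|^2/\gamma\le(h-h')(u)-(h-h')(u')\le\Delta\|u-u'\| .$$

Therefore $\|y-y'\|=\|u-u'\|/\gamma\le\Delta$. ∎
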